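# On the Expected Stability of Multilayer Graph Convolutional Neural Networks: The Optimal Second-Moment Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected response of a graph filter to an edge perturbation is a linear function of the second-moment matrix $K$ of the signals. For multilayer graph convolutional neural networks (GCNNs), the available distribution-aware bound uses the correlations in $K$ at the first layer only. We determine the optimal bound for every pair of graphs, every depth and every choice of Lipschitz activations. It has the form $\inf_M\langle K,M\rangle$ over an explicit convex set. For every signal distribution, worst-case weights attain it as the number of signals grows.

We show that the multilayer bound of Zhang et al. (2025) can fail by a factor arbitrarily close to the depth $L$, and give a sharp replacement in the same parameters. For the standard GCN with $m$ edited edges, we obtain the optimal order $mL$, where the spectral-norm analysis gives $nL^2$ on bounded-degree graphs with $n$ vertices. Finally, the optimal bound is NP-hard to approximate within a factor exponential in $L$, but a semidefinite program computes it asymptotically for deep diffusion networks.

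## 1 Introduction

A trained GCNN is often evaluated on a graph whose edges differ from those seen in training. Its embedding stability measures how far the output moves as a result. Most analyses take the worst possible input signal, which can greatly overstate the effect on the signals that actually occur.

Zhang, Kenlay, Zhang, Cucuringu and Dong [1] proposed to average over the signals instead. For a filter perturbation $E$, they identified the expected squared change of the filter output as $\langle K,E^TE\rangle$. Their main theorem treats $L$-layer networks and charges $\|E\|^2\operatorname{tr}K$ for each further layer. This term ignores both the signal correlations and the location of the perturbation, and it grows with the graph even when only one edge changes. They regard an exact multilayer characterization as analytically out of reach. We give such a characterization over all weights of prescribed norm. Our contributions are the following.

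*The optimal bound (Section 3).* We bound the expected perturbation through a chain of one-layer, one-channel quadratic inequalities, and prove that this method loses nothing (Theorem 1). We also give a counterexample to [1, Theorem 2] and a sharp closed-form replacement (Theorem 2).

*A structural interpretation (Section 4).* The perturbation is controlled by the walks that cross a modified filter entry. For the GCN, this gives a bound that is independent of graph size, linear in depth, and optimal up to an absolute constant (Theorem 3).

*Computation (Section 5).* The optimal bound is hard to approximate in general (Theorem 4). For filters near the identity, it agrees with a semidefinite program up to an explicit error (Theorem 5).

**Related work.** The closest results are [1] and the worst-case bound of Kenlay, Thanou and Dong [2], whose squared form is quadratic in depth. Other studies treat relative perturbations [3], random edge changes [4, 5], spectral sparsification [6] and transport distances between computation trees [7].

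Several of our tools come from other areas. Quadratic constraints and their layerwise propagation are used to certify networks with known weights [8, 9], and the constraints valid for repeated ReLU are described in [10]. Diagonally dominant forms for repeated scalar nonlinearities appear in Chu and Glover [11]. The exactness of Gram-matrix formulations in unrestricted dimension underlies performance estimation in optimization [12, 13]. Cai and Wang [14] used the decrease of Dirichlet energy under activations. Murari, Furuya and Schönlieb [15] show that deep norm-constrained networks approximate general contractions. Theorem 5 exploits a related phenomenon, with a graph filter acting between every two layers.

## 2 Preliminaries and problem formulation

### 2.1 Notation and definitions

**Graphs and filters.** Let $\mathcal G$ and $\mathcal G_p$ be undirected graphs on the same $n$ vertices, with real symmetric shift operators $S$ and $S_p$. Write
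$$G=g(S),\qquad G_p=g(S_p),\qquad E=G-G_p .$$
All three matrices are symmetric. We use $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. To follow both graphs at once, put
$$H=\begin{pmatrix}G&0\\0&G_p\end{pmatrix},\qquad B=\begin{pmatrix}I&-I\end{pmatrix}.$$

**Networks.** Starting from $X^{(0)}=X\in\mathbb R^{n\times d}$, a GCNN computes
$$X^{(l)}=\sigma^{(l)}\big(GX^{(l-1)}\Theta^{(l)}\big),\qquad 1\le l\le L,$$
with activations applied entrywise. Using $G_p$ in place of $G$ gives $X_p^{(l)}$. The assumptions are those of [1]:

- **(A1)** $\|G\|,\|G_p\|\le C$.
- **(A2)** Every $\sigma^{(l)}$ is $C_\sigma$-Lipschitz.
- **(A3)** $\sigma^{(l)}(0)=0$ for $l<L$.

Let $\Sigma$ be the set of 1-Lipschitz functions $\mathbb R\to\mathbb R$ that vanish at zero. The normalized activations are $\rho_l=(\sigma^{(l)}-\sigma^{(l)}(0))/C_\sigma\in\Sigma$. Fix $\theta_1,\dots,\theta_L>0$ and set $\Lambda=C_\sigma^L\prod_l\theta_l$. Throughout, $\Theta$ ranges over weights of arbitrary finite widths with $\|\Theta^{(l)}\|\le\theta_l$.

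### 2.2 Problem formulation

We study the embedding perturbation
$$\Delta(X,\Theta)=\|X^{(L)}-X_p^{(L)}\|_F^2$$
for random inputs with $\mathbb E[XX^T]=dK$ and $K\ne0$. This includes the model of [1], in which the columns are i.i.d. with second-moment matrix $K$. It also includes a fixed feature matrix with its empirical second moment.

In this notation, [1, Theorem 2] asserts
$$\mathbb E\,\Delta\le d\Lambda^2C^{2L-2}\Big((L-1)\|E\|^2\operatorname{tr}K+\langle K,E^TE\rangle\Big).\tag{1}$$

**Remark 1 (Inequality (1) is false).** Take the adjacency filter of the complete graph on an even number $n$ of vertices, and delete a perfect matching. Use ReLU, unit scalar weights and the signal $X=\mathbf 1$. Then $C=n-1$, $\|E\|=1$ and $\operatorname{tr}K=\langle K,E^TE\rangle=n$. The two sides of (1) are
$$n\big((n-1)^L-(n-2)^L\big)^2\qquad\text{and}\qquad nL(n-1)^{2L-2}.$$
For $n=4$ and $L=2$ they equal $100$ and $72$. Their ratio tends to $L$ as $n\to\infty$.

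The proof in [1] bounds the squared norm of a sum by the sum of the squared norms. Applying the triangle inequality before squaring, as in [2], gives the valid baseline
$$\mathbb E\,\Delta\le d\Lambda^2C^{2L-2}\Big((L-1)\|E\|\sqrt{\operatorname{tr}K}+\sqrt{\langle K,E^TE\rangle}\Big)^2.\tag{2}$$
Our goal is the smallest right-hand side that can be computed from the two filters, the activations, the weight norms and $K$.

## 3 Analyzing Embedding Stability of Multilayer GCNNs

Section 3.1 identifies the optimal bound. Section 3.2 relaxes it, first to a semidefinite program and then to a closed form. Proofs are in the appendix.

### 3.1 The Optimal Bound

**Definition 1.** Given positive semidefinite matrices $N_1,\dots,N_L\in\mathbb R^{2n\times2n}$, put $R_L=B^TB$ and $R_l=HN_{l+1}H$ for $l<L$. The sequence is a *certificate* for $\rho=(\rho_1,\dots,\rho_L)$ if
$$\rho_l(y)^TR_l\,\rho_l(y)\le y^TN_ly\qquad\text{for all }y\in\mathbb R^{2n},\ 1\le l\le L.\tag{3}$$
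Its *perturbation matrix* is $M=(G\ \ G_p)\,N_1\,(G\ \ G_p)^T$. Define
$$U_L^\rho(K)=\inf\ \langle K,M\rangle,$$
with the infimum over all certificates.

The certificates form a convex set, which involves neither the weights nor the widths.

**Theorem 1 (Optimal stability bound for $L$-layer GCNNs).** *Assume (A2) and (A3). The following hold for all $G$, $G_p$, $K$ and $L$.*

*(a) Every random input with $\mathbb E[XX^T]=dK$ satisfies*
$$\mathbb E\Big[\sup_\Theta\Delta(X,\Theta)\Big]\le d\,\Lambda^2\,U_L^\rho(K).\tag{4}$$

*(b) If $X_d\in\mathbb R^{n\times d}$ and $X_dX_d^T/d\to K$, then*
$$\lim_{d\to\infty}\frac1d\sup_\Theta\Delta(X_d,\Theta)=\Lambda^2\,U_L^\rho(K).\tag{5}$$
*For i.i.d. columns from any distribution with second-moment matrix $K$, (5) holds almost surely and in expectation.*

*(c) There is a function $\rho_*\in\Sigma$, independent of $G,G_p,K,L$, such that*
$$U_L(K):=\max_{\rho\in\Sigma^L}U_L^\rho(K)=U_L^{(\rho_*,\dots,\rho_*)}(K).$$

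Thus $U_L^\rho$ is the optimal bound for specified activations, such as ReLU or tanh, and $U_L$ is the optimal bound when only their Lipschitz constant is known. For $L=1$, the certificate $N_1=B^TB$ gives $M=E^TE$ and recovers the single-layer bound of [1].

Equation (5) also shows that, for many signals, the worst case over weights depends on the distribution only through $K$, despite the nonlinearities. The reason is that a weight matrix of norm one can turn a collection of channels into any other collection with the same Gram matrix.

Inequality (4) allows the weights to depend on $X$, as they do in transductive node classification. The next result concerns weights chosen before $X$ is drawn.

**Proposition 1.** *The supremum of $\mathbb E\Delta/d$ over $d$, deterministic weights and input laws equals $\Lambda^2U_L^\rho(K)$ in each of these cases:*

1. *The laws range over all those with $\mathbb E[XX^T]=dK$.*
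2. *The columns are also required to be i.i.d., and $K$ has rank one.*
3. *The columns are also required to be i.i.d., $L=2$, and $\rho_2$ is the identity.*

Case 3 covers the logits of the usual two-layer GCN. If both i.i.d. columns and deterministic weights are imposed, (4) always remains valid, but we claim its optimality only in cases 2 and 3.

### 3.2 Semidefinite and Closed-Form Bounds

Add a ground vertex $0$ to the $2n$ vertices of the two graphs. Put $e_0=0$ and $b_{uv}=e_u-e_v\in\mathbb R^{2n}$ for $0\le u<v\le2n$. A *grounded Laplacian* is a matrix $N=\sum_{u<v}\omega_{uv}b_{uv}b_{uv}^T$ with all $\omega_{uv}\ge0$. Define
$$V_L(K)=\inf\big\{\langle K,M\rangle:\ \text{each }N_l\text{ is a grounded Laplacian and }N_l\succeq R_l\big\}.\tag{6}$$
This is a semidefinite program with $O(Ln^2)$ variables. A function in $\Sigma$ cannot increase any $|b_{uv}^Ty|$, so every feasible sequence in (6) satisfies (3). Hence
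$$\mathbb E\,\Delta\le d\Lambda^2U_L^\rho(K)\le d\Lambda^2U_L(K)\le d\Lambda^2V_L(K).\tag{7}$$

We first estimate $V_L$ using only the quantities that appear in (1).

**Theorem 2 (Sharp replacement for (1)).** *Assume (A1). Define $0\le\phi_0\le\phi\le\pi/2$ and $\psi$ by*
$$\sin\phi=\frac{\|E\|}{2C},\qquad \sin\phi_0=\frac1{2C}\sqrt{\frac{\langle K,E^TE\rangle}{\operatorname{tr}K}},\qquad \psi=\phi_0+(L-1)\phi .$$
*Then*
$$V_L(K)\le4C^{2L}\operatorname{tr}(K)\,\sin^2\!\big(\min\{\psi,\pi/2\}\big).\tag{8}$$
*For all such $L,\phi_0,\phi$ with $\psi\le\pi/4$, there is a one-channel GCNN on four-vertex graphs with signed weights, and a deterministic input, for which equality holds throughout (7) and (8).*

The function $t\mapsto\sin\min\{t,\pi/2\}$ is subadditive on $[0,\infty)$, so (7) and (8) imply (2). For small perturbations the two bounds are close. Substantial gains therefore require more information about $E$ and $K$ than (1) retains.

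## 4 A Structural Interpretation

We now keep track of where the perturbation occurs and how the signal varies over the graph. Let $|G|$ denote the entrywise absolute value, and let $\xi_v=\sqrt{K_{vv}}$.

**Proposition 2.** *(a) For all filters,*
$$V_L(K)\le\sum_{j=0}^{2L-1}\xi^T|G_p|^{2L-1-j}\,|E|\,|G|^j\,\xi.\tag{9}$$

*(b) Assume (A1), and let $G$ be a function of the Laplacian $\mathcal L$ of a graph with nonnegative weights. For every $\mu>0$,*
$$\sqrt{V_L(K)}\le C^{L-1}\Big(\sqrt{\langle K,E^TE\rangle}+(L-1)\big\|E(\mathcal L+\mu I)^{-1/2}\big\|\sqrt{\langle K,\mathcal L+\mu I\rangle}\Big).$$

The sum in (9) runs over walks of length $2L$ that cross a modified filter entry, weighted by the signal strength at their ends. For local filters, signals far from the edits contribute nothing.

Part (b) brings correlations into every layer through $\langle K,\mathcal L\rangle$, the expected Dirichlet energy of a signal. Letting $\mu\to\infty$ recovers (2), while small $\mu$ takes advantage of smooth signals.

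For the GCN [16], the walk sum has a simple estimate. Its filter is $G_{uv}=\tilde A_{uv}/\sqrt{D_uD_v}$, where $\tilde A=A+I$ and $D_u=\sum_v\tilde A_{uv}$. Primes denote the same quantities in $\mathcal G_p$.

**Theorem 3 (Size-independent stability of GCNs).** *Let two simple graphs differ by $m$ edge insertions or deletions, and put $\kappa^2=\max_vK_{vv}/\min\{D_v,D_v'\}$. Every GCN satisfying (A2) and (A3) obeys*
$$\mathbb E\,\Delta\le d\Lambda^2V_L(K)\le 8\,d\,\Lambda^2\,mL\,\kappa^2.\tag{10}$$
*Conversely, for all $m\ge1$ and $L\ge2$, there is a ReLU GCN with a deterministic input such that $d=\Lambda=\kappa=1$ and $\Delta\ge mL/31$.*

For comparison, suppose that degrees are bounded and $K_{vv}=1$. Any edit makes $\|E\|$ at least a positive constant, so (2) has order $d\Lambda^2nL^2$ for $L\ge2$. Bound (10) has order $d\Lambda^2mL$. It restores, for GCNs, the linear dependence on depth claimed in [1], and removes the dependence on $n$. The theorem itself needs no assumption on degrees, connectivity or spectral gaps.

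## 5 Computing the Optimal Bound

The next theorem explains why Theorem 1 is variational. Unless P = NP, no efficiently computable formula can replace $U_L$, even approximately.

**Theorem 4.** *(a) Computing $U_2(K)$ is NP-hard for adjacency filters of simple graphs.*

*(b) There is an absolute constant $c>1$ such that, for each fixed $L\ge4$, approximating $U_L(K)$ within a factor $c^{\lfloor(L-1)/3\rfloor}$ is NP-hard. This holds for adjacency filters with signed integer weights and a single deleted edge.*

*In both parts, $K$ can be taken of rank one.*

The situation improves when each layer moves the signal only slightly. Define $\rho_\triangle\in\Sigma$ by
$$\rho_\triangle(t)=\begin{cases}t+2,&t\le-1,\\ |t|,&-1\le t\le1,\\ |t-2|,&t\ge1,\end{cases}$$
and write $U_L^\triangle$ for $U_L^\rho$ with $\rho_\triangle$ in every layer.

**Theorem 5 (Exactness in the diffusion limit).** *If $\|G\|,\|G_p\|\le1$ and $\|G-I\|,\|G_p-I\|\le\tau$, where $\tau>0$, then*
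$$\sqrt{V_L(K)}-36\big(n^2\tau(1+\tau L)\big)^{1/3}\sqrt{\operatorname{tr}K}\ \le\ \sqrt{U_L^\triangle(K)}\ \le\ \sqrt{U_L(K)}\ \le\ \sqrt{V_L(K)}.$$

For example, fix two graphs and a time $T$, and use the heat filters $G=e^{-T\mathcal L/L}$ and $G_p=e^{-T\mathcal L_p/L}$. The error term is $O(L^{-1/3})$. The linear network shows that $U_L(K)\ge\langle K,(e^{-T\mathcal L}-e^{-T\mathcal L_p})^2\rangle$. Whenever this quantity is positive, $V_L(K)/U_L(K)\to1$.

## 6 Conclusion

We determined the best stability bound for multilayer GCNNs that follows from the signal second moments and the weight norms. Its relaxations give a sharp correction of the theorem of [1] and an optimal size-independent rate for GCNs. Two questions remain open. One is the exact constant when i.i.d. columns and data-independent weights are imposed together, beyond Proposition 1. The other is the size of $V_L/U_L$ for common filters far from the identity.

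## Appendix A: Proofs

### A.1 Normalization and Two Lemmas

Subtracting $\sigma^{(L)}(0)$ from the last activation leaves $\Delta$ unchanged. Divide $\Theta^{(l)}$ by $\theta_l$, and divide the layer-$l$ embeddings by $C_\sigma^l\theta_1\cdots\theta_l$. The resulting network has activations $t\mapsto\rho_l(a_lt)/a_l$, where $a_l=C_\sigma^{l-1}\theta_1\cdots\theta_l$. Condition (3) is invariant under this rescaling. We may therefore assume $C_\sigma=\theta_l=\Lambda=1$ and $\sigma^{(l)}=\rho_l$.

Put
$$Q_0=\begin{pmatrix}K&K\\K&K\end{pmatrix},\qquad \mathcal R_Q(u,v)=b_{uv}^TQb_{uv},\qquad \mathcal J(Q)=\langle B^TB,Q\rangle=\sum_{v=1}^n\mathcal R_Q(v,n+v).$$
If $Q=ZZ^T$, then $\mathcal R_Q$ lists the squared distances among the rows of $Z$ and the origin. These numbers determine $Q$, and the same is true for any symmetric matrix. Note also that $\langle K,M\rangle=\langle N_1,HQ_0H\rangle$.

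For $f\in\Sigma$, let $\mathcal C(f)$ be the closed convex cone generated by the pairs
$$\big(yy^T,\ f(y)f(y)^T\big)\quad\text{and}\quad\big(yy^T,\ 0\big),\qquad y\in\mathbb R^{2n}.$$

**Lemma 1 (Duality).** *With constraints imposed for $1\le l\le L$,*
$$U_L^\rho(K)=\max\big\{\mathcal J(Q_L):\ (HQ_{l-1}H,\,Q_l)\in\mathcal C(\rho_l)\big\},\tag{11}$$
$$V_L(K)=\max\big\{\mathcal J(Q_L):\ Q_l\succeq0,\ \ \mathcal R_{Q_l}\le\mathcal R_{HQ_{l-1}H}\text{ for all pairs}\big\}.\tag{12}$$

*Proof.* We use Lagrange duality [17, §8.6] in the following finite-dimensional form. Let $\ell$ be linear, $\mathcal A$ affine, $\Omega$ convex and $\mathcal K$ a closed convex cone. Suppose that $\mathcal A(x)\in\operatorname{int}\mathcal K$ for some $x\in\Omega$. If $\inf\{\ell(x):x\in\Omega,\ \mathcal A(x)\in\mathcal K\}$ is finite, it equals $\max_{\lambda\in\mathcal K^*}\inf_{x\in\Omega}\big(\ell(x)-\langle\lambda,\mathcal A(x)\rangle\big)$.

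Condition (3), together with $N_l\succeq0$, says that $(N_l,-R_l)\in\mathcal C(\rho_l)^*$. Since $\|\rho_l(y)\|\le\|y\|$, this pair is an interior point whenever $\lambda_{\min}(N_l)>\|R_l\|$. Choosing $N_L,\dots,N_1$ successively as large multiples of $I$ gives strict feasibility. The objective is nonnegative. With multipliers $(P_l,Q_l)\in\mathcal C(\rho_l)$, the Lagrangian is
$$\mathcal J(Q_L)+\sum_{l=1}^L\langle N_l,\ HQ_{l-1}H-P_l\rangle .$$
Its infimum over symmetric $N_l$ is finite exactly when $P_l=HQ_{l-1}H$. This proves (11).

For (6), let $\Omega$ consist of the sequences of grounded Laplacians. The same multiples of $I$ are strictly feasible. Multipliers $Q_l\succeq0$ give the same Lagrangian with $P_l=Q_l$. Its infimum over $\Omega$ is $\mathcal J(Q_L)$ if the distance constraints in (12) hold, and $-\infty$ otherwise. ∎

**Lemma 2 (Realization by one layer).** *Let $(P,Q)\in\mathcal C(f)$, and let $Y_d$ be matrices of arbitrary widths with $Y_dY_d^T/d\to P$. There are matrices $\Theta_d$ with $\|\Theta_d\|\le1$ such that $Z_d=f(Y_d\Theta_d)$ satisfies $Z_dZ_d^T/d\to Q$.*

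*Proof.* Approximate $(P,Q)$ by a finite nonnegative combination of generators. If a generator has coefficient $\omega$, repeat its vector $\lfloor\omega d\rfloor$ times. Collect the vectors of the first kind as the columns of $T_d$, and those of the second kind in $W_d$. Refining the approximation sufficiently slowly as $d\to\infty$ gives
$$Y_d'Y_d'^T/d\to P\quad\text{for }Y_d'=(T_d\ \ W_d),\qquad f(T_d)f(T_d)^T/d\to Q.$$

Take polar decompositions $Y_d=(Y_dY_d^T)^{1/2}O_d$ and $Y_d'=(Y_d'Y_d'^T)^{1/2}O_d'$. Here $O_d,O_d'$ are partial isometries and $Y_dO_d^T=(Y_dY_d^T)^{1/2}$. By continuity of the matrix square root,
$$\|Y_dO_d^TO_d'-Y_d'\|_F\le\big\|(Y_dY_d^T)^{1/2}-(Y_d'Y_d'^T)^{1/2}\big\|_F=o(\sqrt d).$$
Let $\Theta_d$ consist of the columns of $O_d^TO_d'$ that correspond to $T_d$. Then $\|\Theta_d\|\le1$ and $\|f(Y_d\Theta_d)-f(T_d)\|_F=o(\sqrt d)$, which proves the claim. ∎

### A.2 Proof of Theorem 1

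*(a)* Stack $X^{(l)}$ above $X_p^{(l)}$ to form $Z_l$, so that $Z_l=\rho_l(HZ_{l-1}\Theta^{(l)})$. Apply (3) to each column, and use $N_l\succeq0$ and $\Theta^{(l)}\Theta^{(l)T}\preceq I$:
$$\langle R_l,Z_lZ_l^T\rangle\le\big\langle N_l,\ HZ_{l-1}\Theta^{(l)}\Theta^{(l)T}Z_{l-1}^TH\big\rangle\le\langle HN_lH,\ Z_{l-1}Z_{l-1}^T\rangle .$$
Chaining these inequalities gives, for every input of any width and every certificate,
$$\sup_\Theta\Delta(X,\Theta)\le\langle XX^T,M\rangle.\tag{13}$$
The left side is lower semicontinuous in $X$, hence measurable. Take expectations and then the infimum over certificates.

*(b)* By (13), the limit superior in (5) is at most $U_L^\rho(K)$. Let $Q_1,\dots,Q_L$ attain (11). We have $Z_0Z_0^T/d\to Q_0$. Applying Lemma 2 successively to $HZ_0,\dots,HZ_{L-1}$ produces weights with $Z_lZ_l^T/d\to Q_l$ for every $l$. For these weights, $\Delta/d\to\mathcal J(Q_L)=U_L^\rho(K)$.

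For i.i.d. columns, the strong law gives $X_dX_d^T/d\to K$ almost surely. Convergence of the expectations follows from Fatou's lemma and (a).

*(c)* Choose a countable subset of $\Sigma$ that is dense for locally uniform convergence. List it as $f_1,f_2,\dots$, with every member repeated infinitely often. Put $a_j=2^{j^2}$. The sets
$$I_j=\{t:\ 2^{-j}<|a_jt|\le2^j\}$$
are disjoint. Let $\rho_*$ be the integral from $0$ of the function that equals $f_j'(a_jt)$ almost everywhere on $I_j$ and vanishes outside these sets. Then $\rho_*\in\Sigma$.

The functions $a_j\rho_*(t/a_j)$ and $f_j(t)$ have the same derivative for almost every $t$ with $2^{-j}<|t|\le2^j$. They therefore differ by at most $2^{1-j}$ on $[-2^j,2^j]$. Hence every member of $\Sigma$ is a pointwise limit of rescalings of $\rho_*$. Condition (3) is preserved by rescaling and by pointwise limits. A certificate for $(\rho_*,\dots,\rho_*)$ is thus a certificate for every $\rho$. ∎

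### A.3 Proof of Proposition 1

The upper bound is (4). In case 1, apply (5) to the deterministic inputs $X_d=\sqrt d\,(K^{1/2}\ \ 0)$, $d\ge n$. In case 2, write $K=xx^T$ and let every column equal $x$.

For case 3, use case 1 to choose a deterministic $X$ with $XX^T=dK$ and weights with $\Delta/d\ge U_2^\rho(K)-\varepsilon$. Let $x_1,\dots,x_k$ be the columns of $X\Theta^{(1)}$, and put
$$h(x)=\|G\rho_1(Gx)-G_p\rho_1(G_px)\|^2.$$
Then $\Delta\le\sum_ih(x_i)$ and $K'=K-\frac1d\sum_ix_ix_i^T\succeq0$.

Set $q=2k$ and place probability $1/(dq)$ on each $\sqrt q\,x_i$. Give the remaining probability, which is at least $1/2$, to a centered Gaussian scaled to contribute $K'$ to the second moment. The resulting distribution has second moment $K$. Draw a single column $x$ from it, and use the weights $q^{-1/2}\mathbf 1_q^T$ and $I_q$. The expected perturbation is
$$q\,\mathbb E\,h(x/\sqrt q)\ge\frac1d\sum_ih(x_i)\ge U_2^\rho(K)-\varepsilon.\qquad∎$$

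### A.4 Proof of Theorem 2

Take an optimal sequence in (12). Factor $Q_l=Z_lZ_l^T$, and denote the upper and lower halves of $Z_l$ by $Y_l$ and $Y_l'$. Choose $Y_0=Y_0'=K^{1/2}$. The constraints for the pairs $(0,v)$, $(0,n+v)$ and $(v,n+v)$ give the following property.

> **(R)** The row norms of $Y_l$, $Y_l'$ and $Y_l-Y_l'$ are at most those of $GY_{l-1}$, $G_pY_{l-1}'$ and $GY_{l-1}-G_pY_{l-1}'$, respectively.

Moreover, $V_L(K)=\|Y_L-Y_L'\|_F^2$.

*Upper bound.* By scaling, assume $C=\operatorname{tr}K=1$. Then $\|Y_l\|_F,\|Y_l'\|_F\le1$. Write $\|Y_l-Y_l'\|_F=2\sin\psi_l$ with $\psi_l\in[0,\pi/2]$. Property (R) gives $\psi_1\le\phi_0$, and the parallelogram law gives $\|Y_l+Y_l'\|_F\le2\cos\psi_l$.

Let $\|W\|_F=1$ and write $\|EW\|_F=2\sin\chi$, where $0\le\chi\le\phi$. The parallelogram law also gives $\|(G+G_p)W\|_F\le2\cos\chi$. Therefore
$$\langle W,GY_l-G_pY_l'\rangle=\tfrac12\langle(G+G_p)W,Y_l-Y_l'\rangle+\tfrac12\langle EW,Y_l+Y_l'\rangle\le2\sin(\psi_l+\chi).$$
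Maximizing over $W$ and using (R) yields $\psi_{l+1}\le\psi_l+\phi$. Thus $\psi_L\le\min\{\psi,\pi/2\}$.

*Equality.* Put $u(\alpha)=(\cos\alpha,\sin\alpha)^T$, $f_\pm=(1,\pm1)^T/\sqrt2$ and
$$F(\chi)=\begin{pmatrix}\cos\chi&-\sin\chi\\-\sin\chi&-\cos\chi\end{pmatrix},\qquad\text{so that}\quad F(\chi)u(\alpha)=u(-\alpha-\chi).$$
Let $G=S=F(\phi)\otimes f_+f_+^T+F(\phi_0)\otimes f_-f_-^T$, and define $G_p=S_p$ by negating both angles. Both matrices are symmetric and orthogonal. For $x=u(\pi/4)\otimes f_-$, we have $\|E\|=2\sin\phi$ and $\|Ex\|=2\sin\phi_0$.

Use unit weights and the activation $|\cdot|$. Since $\psi\le\pi/4$, induction shows that the two layer-$l$ embeddings are
$$u\big(\pi/4\pm(\phi_0+(l-1)\phi)\big)\otimes f_+ .$$
Hence $\Delta=4\sin^2\psi$. ∎

### A.5 Proof of Proposition 2

Use $Y_l,Y_l'$ and (R) from Section A.4, without rescaling, together with
$$GY-G_pY'=G_p(Y-Y')+EY=G(Y-Y')+EY'.\tag{14}$$

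*(a)* Let $a_l,a_l',\delta_l\in\mathbb R^n$ list the row norms of $Y_l,Y_l',Y_l-Y_l'$. Entrywise, $a_l\le|G|^l\xi$ and $a_l'\le|G_p|^l\xi$. Since $\delta_0=0$, iterating the two forms of (14) gives
$$\delta_L\le\sum_{l=0}^{L-1}|G_p|^{L-1-l}|E||G|^l\xi,\qquad \delta_L\le\sum_{l=0}^{L-1}|G|^{L-1-l}|E||G_p|^l\xi .$$
Also $\delta_L\le a_L+a_L'$, so $V_L(K)=\|\delta_L\|^2\le a_L'^T\delta_L+a_L^T\delta_L$. The first estimate bounds $a_L'^T\delta_L$ by the terms $0\le j<L$ of (9). After transposition, the second bounds $a_L^T\delta_L$ by the terms $L\le j<2L$.

*(b)* Put $\mathcal E_l=\langle\mathcal L+\mu I,Y_lY_l^T\rangle$. This is a nonnegative combination of the numbers $\mathcal R_{Q_l}(u,v)$. Since $G$ commutes with $\mathcal L$, the constraints in (12) give
$$\mathcal E_l\le\langle G(\mathcal L+\mu I)G,\ Y_{l-1}Y_{l-1}^T\rangle\le C^2\mathcal E_{l-1}.$$
Thus $\|EY_l\|_F\le C^l\|E(\mathcal L+\mu I)^{-1/2}\|\sqrt{\mathcal E_0}$. By (R) and (14), $\|\delta_{l+1}\|\le C\|\delta_l\|+\|EY_l\|_F$. Iterate from $\|\delta_1\|^2\le\langle K,E^TE\rangle$. ∎

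### A.6 Proof of Theorem 3

*Upper bound.* Let $r_v=\sqrt{D_v}$ and $r_v'=\sqrt{D_v'}$. The filters are nonnegative, with $Gr=r$ and $G_pr'=r'$. Also $\xi\le\kappa r$ and $\xi\le\kappa r'$. Each of the $2L$ terms of (9) is therefore at most $\kappa^2r'^T|E|r$. Now
$$r_u'|E_{uv}|r_v=\Big|\tilde A_{uv}\frac{r_u'}{r_u}-\tilde A_{uv}'\frac{r_v}{r_v'}\Big|\le\tilde A_{uv}\Big|\frac{r_u'}{r_u}-1\Big|+|\tilde A_{uv}-\tilde A_{uv}'|+\tilde A_{uv}'\Big|1-\frac{r_v}{r_v'}\Big|.$$
Summing over $u$ and $v$ gives
$$r'^T|E|r\le2m+\sum_v(r_v+r_v')|r_v-r_v'|=2m+\sum_v|D_v-D_v'|\le4m .$$

*Lower bound.* It suffices to treat $m=1$ and take disjoint copies. Let $s$ be the largest integer with $s(s+1)\le L$, so that $L<(s+1)(s+2)\le6s^2$. Let $\mathcal G$ consist of two cliques of size $s$, and join them by one edge to form $\mathcal G_p$. Let $x$ equal $\sqrt s$ on the first clique and $0$ on the second. Then $\kappa=1$ and $Gx=x$. With unit weights all embeddings are nonnegative, so $\Delta=\|x-G_p^Lx\|^2$.

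The filter $G_p$ commutes with the symmetry that exchanges the cliques. The antisymmetric part of $x$ has squared norm $s^2/2$. It lies in the invariant space of antisymmetric vectors that are constant on the non-bridge vertices of each clique. In the natural orthonormal basis of this space, $G_p$ acts as
$$T=\begin{pmatrix}\frac{s-1}s&\sqrt{\frac{s-1}{s(s+1)}}\\[2pt]\sqrt{\frac{s-1}{s(s+1)}}&0\end{pmatrix}.$$
For $s=1$ the space is one-dimensional and $G_p$ vanishes on it, so the estimate below also holds.

The eigenvalues of $T$ satisfy $1\ge\lambda_1\ge0\ge\lambda_2\ge-\lambda_1$, and
$$(1-\lambda_1)(1-\lambda_2)=\det(I-T)=\frac2{s(s+1)}.$$
Hence $\|T\|=\lambda_1\le1-1/L$ and $\|T^L\|\le e^{-1}$. It follows that $\Delta\ge(1-e^{-1})^2s^2/2\ge L/31$. ∎

### A.7 Proof of Theorem 4

For $K=xx^T$, Theorem 1 shows that $U_L(K)$ is the supremum of $\Delta/d$ over $d$ and all normalized networks with input $x\mathbf 1_d^T$.

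*(a)* Let $\mathcal F$ be a Max-Cut instance on $\{1,\dots,k\}$. In both graphs, create vertices $s_a,v_a$ and an edge $s_av_a$ for $1\le a\le2k$. For each edge $\{i,j\}$ of $\mathcal F$, with $i<j$, create one more vertex. Join it to $v_{2i},v_{2j-1}$ in $\mathcal G$ and to $v_{2i-1},v_{2j}$ in $\mathcal G_p$.

Let $x$ equal $a$ at $s_a$ and zero elsewhere. Then $Gx=G_px=y$, where $y$ equals $a$ at $v_a$ and zero elsewhere. The first-layer channels have the form $\rho_1(\alpha y)$, and the squares of their amplitudes $\alpha$ sum to at most $d$. For each channel,
$$\|E\rho_1(\alpha y)\|^2=\sum_{\{i,j\}\in\mathcal F}(t_i-t_j)^2,\qquad t_i=\rho_1(2i\alpha)-\rho_1((2i-1)\alpha).$$
Since $|t_i|\le|\alpha|$, convexity bounds this by $4\alpha^2\operatorname{maxcut}(\mathcal F)$. The remaining weight matrix and activation cannot increase the difference. With $d=\alpha=1$, a piecewise linear $\rho_1$ realizes any sign vector $t$. Taking a linear second layer gives $U_2(K)=4\operatorname{maxcut}(\mathcal F)$.

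*(b)* By the PCP theorem [18], for some $\varepsilon>0$ it is NP-hard to distinguish satisfiable 3SAT formulas from those in which every assignment violates at least an $\varepsilon$ fraction of the clauses. Replace each clause $a\vee b\vee c$ by the not-all-equal constraints $(a,b,w)$ and $(\bar w,c,z)$, where $w$ is fresh and $z$ is shared. By complementation we may take $z$ false, and then both constraints can be met exactly when the clause is true. This gives $k$ variables and $q$ constraints for which it is NP-hard to distinguish $\mathrm{OPT}=q$ from $\mathrm{OPT}\le\gamma q$, where $\gamma=1-\varepsilon/2$.

Write literals as linear forms $\pm t_i$. For each constraint with literals $\ell_1,\ell_2,\ell_3$, give a matrix $F\in\mathbb Z^{3q\times k}$ the three rows $3\ell_i-(\ell_1+\ell_2+\ell_3)$. At a sign vector, these rows evaluate to a permutation of $\pm(2,2,-4)$ if the constraint holds, and to zero otherwise. By convexity,
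$$\|Ft\|_2^2\le24\,\mathrm{OPT}\,\|t\|_\infty^2\qquad(t\in\mathbb R^k).\tag{15}$$
Three reals with sum zero satisfy $(\sum|a_i|)^2=4\max a_i^2\le\frac83\sum a_i^2$. By Cauchy–Schwarz over the constraints,
$$\|Ft\|_1^2\le\tfrac83\,q\,\|Ft\|_2^2\qquad(t\in\mathbb R^k).\tag{16}$$

A *block* has four levels, with $1$, $k$, $3q$ and $1$ vertices. The weights between consecutive levels are
$$(1,2,\dots,k)^T,\qquad F\nabla,\qquad \mathbf 1^T,$$
where $(\nabla z)_i=z_i-z_{i-1}$ and $z_0=0$. Concatenate $r=\lfloor(L-1)/3\rfloor$ blocks, identifying each exit with the next entry. Append a path of unit edges so that the levels are $0,\dots,L$. All edges are undirected. Delete the last edge to form $\mathcal G_p$, and let $x$ be the indicator of level $0$.

After $l$ layers, the embedding vanishes beyond level $l$. Its value on level $l$ depends only on the preceding embedding on level $l-1$. The two networks agree through layer $L-1$. At layer $L$ they differ only on level $L$, where the perturbed network has value zero. It is therefore enough to follow the values on level $l$ at layer $l$.

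Suppose that a block receives the row $h$. After one layer, its channels are $\rho(\alpha_j(1,\dots,k)^T)$, where $\rho$ is that layer's activation and $\sum_j\alpha_j^2\le\|h\|^2$. Applying $\nabla$ gives the columns of a matrix $T$ with $|T_{ij}|\le|\alpha_j|$. By (15), $\|FT\|_F^2\le24\,\mathrm{OPT}\,\|h\|^2$.

The next weight matrix does not increase this norm, and it keeps every column in the range of $F$. Every $f\in\Sigma$ satisfies $|\mathbf 1^Tf(a)|\le\|a\|_1$. By (16), the row at the exit has squared norm at most $64q\,\mathrm{OPT}\,\|h\|^2$. Consequently,
$$U_L(K)\le(64q\,\mathrm{OPT})^r .$$

If a sign vector $t$ satisfies every constraint, use one channel and unit weights. For a block receiving $h>0$, choose the first activation to have slope $t_i$ on $[(i-1)h,ih]$. Choose $|\cdot|$ and the identity for the other two. The block then outputs $8qh$. With identity activations on the final path, we get $U_L(K)=(64q^2)^r$.

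The two cases differ by a factor of at least $\gamma^{-r}$. Any $1<c<\gamma^{-1/2}$ proves the claim. ∎

### A.8 Proof of Theorem 5

The key fact is that a single pointwise layer realizes every sufficiently small contraction of a nondegenerate configuration.

**Lemma 3.** *If $P,Q\succeq0$, $\mathcal R_Q\le\mathcal R_P$ and $\lambda_{\min}(P)\ge4n\|P-Q\|_*$, then $(P,Q)\in\mathcal C(\rho_\triangle)$.*

*Proof.* For $0\le u<v\le 2n$, define $y_{uv}=e_u-e_v$ if $u\ge1$, and $y_{0v}=\mathbf 1+e_v$. Put $z_{uv}=\rho_\triangle(y_{uv})$. The activation sends $-1,0,1,2$ to $1,0,1,0$. Passing from $y_{uv}$ to $z_{uv}$ therefore changes the squared distance of the pair $(u,v)$ from $4$ to $0$. It preserves every other distance, including those to the ground vertex.

Set $s_{uv}=\mathcal R_{P-Q}(u,v)\ge0$. Since the numbers $\mathcal R$ determine a symmetric matrix,
$$P-Q=\sum_{u<v}\frac{s_{uv}}4\big(y_{uv}y_{uv}^T-z_{uv}z_{uv}^T\big).$$
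The positive semidefinite matrix $T=\sum_{u<v}\frac{s_{uv}}4y_{uv}y_{uv}^T$ satisfies
$$\operatorname{tr}T=\tfrac12\langle P-Q,\ 2nI-\mathbf 1\mathbf 1^T\rangle+\tfrac{2n+3}4\operatorname{tr}(P-Q)\le4n\|P-Q\|_* .$$
Hence $P-T\succeq0$, and
$$(P,Q)=\sum_{u<v}\frac{s_{uv}}4\big(y_{uv}y_{uv}^T,\ z_{uv}z_{uv}^T\big)+(P-T,\ P-T).$$
The last pair lies in the closed cone $\mathcal C(\rho_\triangle)$, because $\rho_\triangle(ay)/a\to y$ as $a\to\infty$. ∎

To prove the theorem, assume $\operatorname{tr}K=1$ and put $\beta=(n^2\tau(1+\tau L))^{1/3}$. Since $V_L(K)\le4$, we may assume $\beta\le1/4$. Then $\tau\le\beta$, and $w=\lceil\beta/\tau\rceil$ satisfies $w\tau\le2\beta\le1/2$.

**Step 1: averaging over depth.** Let $Q_1,\dots,Q_L$ attain (12), and set $Q_{-j}=H^{-j}Q_0H^{-j}$ for $1\le j<w$. For these $j$,
$$\|H^{-j}\|\le(1-\tau)^{-j}\le2,\qquad \|H^{-j}-I\|\le2j\tau .$$
The extended sequence satisfies the constraints of (12). Its traces are at most $8$, and at most $2$ at nonnegative indices. By linearity, the averages $\bar Q_l=\frac1w\sum_{j=0}^{w-1}Q_{l-j}$ satisfy $\mathcal R_{\bar Q_l}\le\mathcal R_{H\bar Q_{l-1}H}$ for $1\le l\le L$. Furthermore,
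$$\|H\bar Q_{l-1}H-\bar Q_l\|_*\le2\tau\operatorname{tr}\bar Q_{l-1}+\frac{\|Q_{l-w}-Q_l\|_*}w\le16\tau+\frac{10}w\le\frac{18}w .$$

By (R), (14) and $\|E\|\le2\tau$, we have $\sqrt{\mathcal J(Q_l)}\le\sqrt{\mathcal J(Q_{l-1})}+2\tau$ for $l\ge1$. Together with $\mathcal J(Q_0)=0$, this gives $\sqrt{\mathcal J(Q_{L-j})}\ge\sqrt{V_L(K)}-2j\tau$ for all $0\le j<w$. For $j>L$ the right side is negative. Therefore
$$\sqrt{\mathcal J(\bar Q_L)}\ge\sqrt{V_L(K)}-2w\tau.\tag{17}$$

**Step 2: adding auxiliary channels.** Put $\eta=72n/w$, $\tilde Q_l=\bar Q_l+\eta I$ and $W=\eta(I-H^2)\succeq0$. Then $\operatorname{tr}W\le4n\eta\tau$ and $H\tilde Q_{l-1}H+W=H\bar Q_{l-1}H+\eta I$. Lemma 3 gives
$$\big(H\tilde Q_{l-1}H+W,\ \tilde Q_l\big)\in\mathcal C(\rho_\triangle).$$
Let $Z$ consist of two stacked copies of $K^{1/2}$, and define
$$\tilde Z_0=\sqrt d\,\big(w^{-1/2}Z,\ w^{-1/2}H^{-1}Z,\ \dots,\ w^{-1/2}H^{1-w}Z,\ \sqrt\eta\,I\big).$$
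Its Gram matrix is $d\tilde Q_0$. By Lemma 2, there are matrices $\Theta_l$ of norm at most one, depending on $d$, such that
$$\tilde Z_l=\rho_\triangle\Big(\big(H\tilde Z_{l-1},\ \sqrt d\,W^{1/2}\big)\Theta_l\Big)$$
satisfies $\tilde Z_l\tilde Z_l^T/d\to\tilde Q_l$ for every $l$.

**Step 3: removing the auxiliary channels.** With the same $\Theta_l$, define
$$Z_0=\sqrt d\,\big(w^{-1/2}Z,\dots,w^{-1/2}Z,\ 0\big),\qquad Z_l=\rho_\triangle\big((HZ_{l-1},\ 0)\,\Theta_l\big).$$
This is one GCNN evaluated on both graphs, with a common input satisfying $XX^T=dK$. By (13), $\|BZ_L\|_F^2\le d\,U_L^\triangle(K)$.

Initially $\|\tilde Z_0-Z_0\|_F^2\le d(8w^2\tau^2+2n\eta)$. Each layer increases the squared difference by at most $d\operatorname{tr}W$, because the auxiliary channels occupy separate columns. Since $\|B\|^2=2$,
$$\frac1d\|B(\tilde Z_L-Z_L)\|_F^2\le16w^2\tau^2+4n\eta(1+2\tau L)\le16w^2\tau^2+\frac{576\,n^2(1+\tau L)}w .$$
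Let $d\to\infty$, and use $\mathcal J(\tilde Q_L)\ge\mathcal J(\bar Q_L)$ and (17). We obtain
$$\sqrt{V_L(K)}-\sqrt{U_L^\triangle(K)}\le6w\tau+24n\sqrt{\frac{1+\tau L}w}\le12\beta+24\beta=36\beta .$$
The remaining inequalities follow from (7). ∎
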